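\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the optimal L$^1$-bounds\\ for submartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mattner and R\"osler determined the best lower bound for
$\E|X_1+\ldots+X_n|$ in terms of $\E|X_1|,\ldots,\E|X_n|$ when the
partial sums form a martingale, and when they form a submartingale
starting at zero. We prove both results by one direct construction,
without convex analysis and without induction on $n$. The construction
also shows when the bounds are attained.
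\end{abstract}

{\small
\noindent\emph{AMS subject classifications:} 60G42, 60E15.

\noindent\emph{Keywords and phrases:} Extremal problem, martingale,
moment inequalities, submartingale.\par}

\section{Introduction and main results}

This note gives a short common proof of the two theorems of
Mattner \& R\"osler~(2011) on how small the first absolute moment of a
martingale or submartingale can be when those of its increments are
prescribed. They are restated as Theorems~\ref{thm:MG}
and~\ref{thm:SMG} below, in the notation of that paper, which we recall
first.

Given integrable real random variables $X_1,\ldots,X_n$, write $S_0:=0$
and $S_k:=X_1+\ldots+X_k$. The two assumptions of interest are
\begin{align*}
 \text{MG:}\quad &(S_1,\ldots,S_n)\text{ is a martingale,}\\
 \text{SMG:}\quad &(S_0,\ldots,S_n)\text{ is a submartingale or a
 supermartingale.}
\end{align*}
If A is one of them and $a\in{[0,\infty[}^n$, let
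\[
 f_{\mathrm A}(a)\;:=\;\inf\big\{\E|S_n| \,:\, \text{A holds, and }
 \E|X_k|=a_k\text{ for }k=1,\ldots,n\big\}.
\]
We write $\{b_k\}_{k=i}^{j}$ for the set of all $b_k$ with
$i\le k\le j$, which is empty if $j<i$.

\begin{thm}[The martingale case; Mattner \& R\"osler]\label{thm:MG}
Let $n\in\N$ and $a\in{[0,\infty[}^n$. Then
\begin{equation}\label{eq:MG}
 f_{\mathrm{MG}}(a)\;=\;\max\,\Big\{a_k-\sum_{i<k}a_i\Big\}_{k=1}^n
 \cup\Big\{\frac{a_k}2\Big\}_{k=3}^n .
\end{equation}
\end{thm}

\begin{thm}[The submartingale case; Mattner \& R\"osler]\label{thm:SMG}
Let $n\in\N$ and $a\in{[0,\infty[}^n$. Then
\begin{equation}\label{eq:SMG}
\begin{split}
 f_{\mathrm{SMG}}(a)\;=\;\max\,
 &\Big\{a_k-\sum_{i\ne k}a_i\Big\}_{k=1}^n
 \cup\Big\{\frac12\Big(a_k-\sum_{i<k}a_i\Big)\Big\}_{k=1}^{n-1}\\
 &\cup\Big\{\frac13\Big(a_k-\sum_{i>k}a_i\Big)\Big\}_{k=3}^{n}
 \cup\Big\{\frac{a_k}4\Big\}_{k=3}^{n-1}.
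\end{split}
\end{equation}
\end{thm}

Both theorems are proved at once in Section~\ref{sec:proofs}, from two
elementary lemmas given in Section~\ref{sec:aux}. In the rest of this
section we explain the idea, state a by-product, and compare with
earlier work.

Put $c:=1$ in the case MG and $c:=2$ in the case SMG, and let
\[
 t_k:=\sum_{i\le k}a_i,\qquad r_k:=\sum_{i>k}a_i
 \qquad\text{for }k\in\{0,\ldots,n\}.
\]
If $\E|S_n|=m$, then there are three evident upper bounds for $\E|S_k|$,
namely
\begin{equation}\label{eq:profile}
 \E|S_k|\;\le\;\min\{t_k,\;cm,\;m+r_k\}
 \qquad\text{for }k\in\{0,\ldots,n\}.
\end{equation}
Since $a_k\le\E|S_{k-1}|+\E|S_k|$, they force
\begin{equation}\label{eq:key}
 a_k\;\le\;\min\{t_{k-1},\,cm\}+\min\{cm,\,m+r_k\}
 \qquad\text{for }k\in\{1,\ldots,n\},
\end{equation}
and solving \eqref{eq:key} for $m$ produces the maxima in \eqref{eq:MG}
and \eqref{eq:SMG}. To prove optimality we therefore make the
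intermediate moments as \emph{large} as possible. We write down a
process which has equality in \eqref{eq:profile} for all $k$
simultaneously, but whose increments may be too small. Then we enlarge
the increments without changing any $\E|S_k|$.

As the construction works for each $a$ directly, it also yields all
possible values of~$\E|S_n|$.

\begin{thm}[Attainment]\label{thm:range}
Let $\mathrm A\in\{\mathrm{MG},\mathrm{SMG}\}$, $n\in\N$, and
$a\in{[0,\infty[}^n\setminus\{0\}$. Under $\mathrm A$ and the
constraints $\E|X_k|=a_k$, the values of $\E|S_n|$ form the interval
$[f_{\mathrm A}(a),t_n]$ if inequality \eqref{eq:key} with
$m=f_{\mathrm A}(a)$ is strict for every $k$ with $t_{k-1}>0$.
Otherwise they form the interval ${]f_{\mathrm A}(a),t_n]}$.
\end{thm}

For instance, the infima $f_{\mathrm{MG}}(1,1)=f_{\mathrm{SMG}}(2,1)=1$
are attained, whereas $f_{\mathrm{MG}}(1,2)=f_{\mathrm{SMG}}(2,3)=1$ are
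not.

The only earlier proof of Theorems~\ref{thm:MG} and~\ref{thm:SMG} known
to us is the original one, for which we refer to its arXiv version.
Mattner and R\"osler show that $f_{\mathrm A}$ is convex and
homogeneous. Induction on $n$ and a comparison lemma for convex
functions, proved by an extreme point argument, then reduce the problem
to those $a$ at which $n$ affinely independent terms of the maximum
coincide with it. These $a$ are classified, which takes twelve steps in
the submartingale case, and examples are given for them. None of this
reduction or classification is needed here.

We do owe three things to that paper. First, Step~2 in
Section~\ref{sec:proofs} is its proof of the easy inequalities
``$\ge$'', regrouped. Second, the two-point factors of
Lemma~\ref{lem:enlarge} occur in its examples, where they multiply a
random sign and have a common parameter $p$ tending to zero. We apply
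them to a general submartingale and tune a separate parameter for each
increment. Third, its submartingale examples remove the negative part of
a martingale in the last step, and the drift in Lemma~\ref{lem:slow} is
a gradual version of this.

The single-jump martingale in Lemma~\ref{lem:slow} is a standard
example. The intermediate value theorem was used by Mattner~(2008) to
fill the range between the two triangle inequalities, as it is in
Lemma~\ref{lem:enlarge}, when he solved the corresponding problem for
sums of arbitrary vectors in a normed space. For the older inequality
$f_{\mathrm{MG}}(a)\ge t_n/(2n-1)$ of Kemperman \& Smit~(1974), and for
optimal bounds under other assumptions or for other exponents, see
Mattner \& R\"osler~(2011, Section~1).

\section{Auxiliary facts on submartingales}\label{sec:aux}

The first lemma provides a process which moves in $\mathrm L^1$ with
speed at most one and whose norm follows the right hand side of
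\eqref{eq:profile}.

\begin{lem}\label{lem:slow}
Let $L\ge0$, $m>0$ and $c\in\{1,2\}$. There is a submartingale
$(T_t)_{t\in[0,L]}$ with $T_0=0$, which is a martingale if $c=1$, such
that
\[
 \E|T_t|=\min\{t,\;cm,\;m+L-t\}\quad\text{and}\quad
 \E|T_t-T_s|\le t-s\qquad\text{for }0\le s\le t\le L.
\]
\end{lem}

\begin{proof}
Put $h:=\min\{cm,\frac{m+L}2\}$ and $d:=m+L-h$, so that $0<h\le d$. Let
$\tau$ and $\epsilon$ be independent and uniformly distributed on
${]0,h]}$ and on $\{-1,1\}$, respectively. Define
\[
 T_t:=M_t+D_t,\qquad M_t:=h\,\epsilon\,\one_{\{\tau\le t\}},\qquad
 D_t:=(1-\epsilon)(t-d)_+ .
\]
The process $M$ is a martingale in its own filtration, since the sign of
its only jump is centred and independent of the jump time. The process
$D$ is nondecreasing. It is also adapted, because it vanishes up to time
$d$, by which time $M$ has revealed $\epsilon$. So $T$ is a
submartingale. Moreover,
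\[
 0\;\le\; D_t\;\le\;2(L-d)_+\;=\;2(h-m)_+ .
\]
Hence $D_t\le h$, as $h\le 2m$. If $c=1$, then $h\le m$, so $D=0$ and
$T$ is a martingale.

Where $D_t\neq0$ we have $M_t=-h$. Thus $|T_t|=|M_t|-D_t$ and
\[
 \E|T_t|\;=\;\min\{t,h\}-(t-d)_+\;=\;\min\{t,\;h,\;m+L-t\}.
\]
In the last minimum $h$ may be replaced by $cm$, since $\frac{m+L}2$ is
the mean of the other two entries. Finally, $\E|M_t-M_s|$ and
$\E|D_t-D_s|$ are the lengths of $[s,t]\cap[0,h]$ and of
$[s,t]\cap{[d,\infty[}$. Their sum is at most $t-s$, since $h\le d$.
\end{proof}

The second lemma allows us to raise the norm of each increment to any
value short of the triangle bound, while the norms of the process itself
stay fixed.

\begin{lem}\label{lem:enlarge}
Let $(U_0,\ldots,U_n)$ be a submartingale with $U_0=0$, and let
$a\in{[0,\infty[}^n$. Suppose that for each $k\in\{1,\ldots,n\}$
\begin{equation}\label{eq:alt}
 \E|U_k-U_{k-1}|=a_k\qquad\text{or}\qquad
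 \E|U_k-U_{k-1}|\le a_k<\E|U_{k-1}|+\E|U_k| .
\end{equation}
Then there is a submartingale $(S_0,\ldots,S_n)$ with $S_0=0$, which is
a martingale if $U$ is one, such that $\E|S_k|=\E|U_k|$ and
$\E|S_k-S_{k-1}|=a_k$ for $k\in\{1,\ldots,n\}$.
\end{lem}

\begin{proof}
The function
\[
 \phi_k(p):=(1-p)\,\E|U_{k-1}|+\E|U_k-pU_{k-1}|
\]
is continuous on $[0,1]$, with $\phi_k(1)=\E|U_k-U_{k-1}|$ and
$\phi_k(0)=\E|U_{k-1}|+\E|U_k|$. So by \eqref{eq:alt} there is a
$p_k\in{]0,1]}$ with $\phi_k(p_k)=a_k$. Take $Y_1,\ldots,Y_n$
independent of each other and of $U$, with
\[
 Y_k\sim(1-p_k)\,\delta_0+p_k\,\delta_{1/p_k},
 \qquad\text{and put}\qquad S_k:=Y_1\cdots Y_k\,U_k .
\]
The $Y_k$ are nonnegative with mean one. Hence $\E|S_k|=\E|U_k|$, and
from
\[
 S_k-S_{k-1}=Y_1\cdots Y_{k-1}\,(Y_kU_k-U_{k-1})
\]
we get $\E|S_k-S_{k-1}|=\E|Y_kU_k-U_{k-1}|=\phi_k(p_k)=a_k$. Given all
$Y_i$ and $U_i$ with $i<k$, the increment $S_k-S_{k-1}$ has conditional
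expectation
\[
 Y_1\cdots Y_{k-1}\,\E(U_k-U_{k-1}\mid U_0,\ldots,U_{k-1}),
\]
which is nonnegative, and zero if $U$ is a martingale.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorems \ref{thm:MG} and \ref{thm:SMG}]
Fix A and $a$, and let $c$, $t_k$, $r_k$ be as in Section~1. Let $g$
denote the right hand side of \eqref{eq:MG} if $c=1$, and that of
\eqref{eq:SMG} if $c=2$. Note that $g\ge a_1/2\ge0$.

\medskip
\textsc{Step 1:} \textsl{A number $m\ge0$ satisfies \eqref{eq:key} if
and only if $m\ge g$.}

\textsc{Proof:} Condition \eqref{eq:key} consists of four inequalities
for each $k$:
\[
\begin{array}{rlcrl}
 \text{(i)}& a_k\le t_{k-1}+m+r_k, &\qquad&
 \text{(ii)}& a_k\le t_{k-1}+cm,\\[3pt]
 \text{(iii)}& a_k\le cm+m+r_k, &&
 \text{(iv)}& a_k\le 2cm .
\end{array}
\]
The inequalities making up $m\ge g$ are among these, so it suffices to
derive the others from $m\ge g$. If $c=1$, then (ii) implies (i), and
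(iv) implies (iii). If $c=2$ and $k=n$, then (i) implies (ii), and (iii)
implies (iv). So in both cases we have (i) and (ii) for all $k$, and
(iii) and (iv) for $k\ge3$. For $k\le2$ we have $t_{k-1}\le a_1\le cm$,
by (ii) for the index~$1$, so that (iii) and (iv) follow from (i) and
(ii).

\medskip
\textsc{Step 2:} $f_{\mathrm A}(a)\ge g$.

\textsc{Proof:} Let a process satisfy A and $\E|X_k|=a_k$ for all $k$,
and put $m:=\E|S_n|$. The triangle inequality gives $\E|S_k|\le t_k$ and
$\E|S_k|\le m+r_k$. Under MG, Jensen's inequality gives $\E|S_k|\le m$.
Under SMG we may assume, changing signs if necessary, that
$(S_0,\ldots,S_n)$ is a submartingale. Then $\E S_k\ge0$, and we have
the classical bound (Doob, 1953, p.~311)
\[
 \E|S_k|\;\le\;2\,\E(S_k)_+\;\le\;2\,\E(S_n)_+\;\le\;2m .
\]
This proves \eqref{eq:profile}. Now $a_k\le\E|S_{k-1}|+\E|S_k|$ yields
\eqref{eq:key}, and so $m\ge g$ by Step~1.

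\medskip
\textsc{Step 3:} $f_{\mathrm A}(a)\le g$.

\textsc{Proof:} Let $m>g$. The right hand side of \eqref{eq:key} is
strictly increasing in $m$, so by Step~1 inequality \eqref{eq:key} is
strict for every $k$. Take $T$ from Lemma~\ref{lem:slow} with $L:=t_n$,
and put $U_k:=T_{t_k}$ and $u_k:=\E|U_k|$. Then
\[
 u_k=\min\{t_k,\;cm,\;m+r_k\}\qquad\text{and}\qquad
 |u_k-u_{k-1}|\;\le\;\E|U_k-U_{k-1}|\;\le\;a_k .
\]
We check \eqref{eq:alt}. If $u_k=t_k$, then
$u_k-u_{k-1}\ge t_k-t_{k-1}=a_k$. If $u_{k-1}=m+r_{k-1}$, then
$u_{k-1}-u_k\ge r_{k-1}-r_k=a_k$. In either case
$\E|U_k-U_{k-1}|=a_k$. In the remaining case
\[
 u_{k-1}+u_k\;=\;\min\{t_{k-1},\,cm\}+\min\{cm,\,m+r_k\}\;>\;a_k .
\]
So Lemma~\ref{lem:enlarge} gives a process satisfying A, with
$\E|X_k|=a_k$ for all $k$ and
\[
 \E|S_n|\;=\;u_n\;=\;\min\{t_n,m\}\;\le\;m .
\]
As $m>g$ was arbitrary, both theorems are proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
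We keep the above notation, so that $g=f_{\mathrm A}(a)$. Here $g>0$, by
(iv) and $a\ne0$. All values of $\E|S_n|$ lie in $[g,t_n]$, and Step~3
produces every value in ${]g,t_n]}$. It remains to consider $m=g$, for
which \eqref{eq:key} holds by Step~1.

Suppose that \eqref{eq:key} is strict whenever $t_{k-1}>0$. If
$t_{k-1}=0$, then \eqref{eq:key} reads $t_k\le\min\{cm,m+r_k\}$. This
means $u_k=t_k$, a case in which Step~3 does not use strictness. Hence
the construction of Step~3 applies and gives $\E|S_n|=g$.

Suppose instead that equality holds in \eqref{eq:key} for some $k$ with
$t_{k-1}>0$, and that some admissible process has $\E|S_n|=g$. Under
either assumption we may change signs so that $(S_0,\ldots,S_n)$ is a
submartingale. The inequalities leading to \eqref{eq:key} in Step~2 must
be equalities, so
\[
 \E|S_{k-1}|=\min\{t_{k-1},cg\}>0\qquad\text{and}\qquad
 \E|S_k-S_{k-1}|=\E|S_{k-1}|+\E|S_k| .
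\]
The second identity forces $S_{k-1}S_k\le0$ almost surely. As
$\E S_{k-1}\ge0$, we arrive at the contradiction
\[
 0\;<\;\tfrac12\,\E|S_{k-1}|\;\le\;\E(S_{k-1})_+
 \;\le\;\E\big(S_k\one_{\{S_{k-1}>0\}}\big)\;\le\;0 .\qedhere
\]
\end{proof}

\end{document}
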